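# ON SUBSAMPLING FOR MULTIPARAMETER PERSISTENCE IN ARBITRARY METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degree-Rips and subdivision-Rips bifiltrations describe the topology of a dataset across scale and density. They are expensive to compute, and known guarantees for replacing the data by a subsample deteriorate with the dimension. We give guarantees that need no geometric assumption. In every separable metric probability space, $\widetilde O(\epsilon^{-2})$ random points determine the homology of these bifiltrations in any fixed degree, up to $\epsilon$ in density and a factor $\sqrt3$, respectively $\sqrt2$, in scale. For degree-Rips, the estimator is the rescaled degree-Rips bifiltration of the subsample. Both factors are sharp thresholds. In every positive degree, an algorithm that achieves a smaller factor on $N$-point spaces must read $\Omega(N^2)$ distances.

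## 1 INTRODUCTION

Persistent homology is often computed from a random subsample. In one parameter, this is justified by stability under the Hausdorff distance ([4], [5]). Nandakumar [20] carries that argument over to the fibered barcode of the multi-level set filtration. It assumes that every ball of radius $r$ has mass at least $\min\{ar^b,1\}$, and the required sample size is exponential in $b$. The same paper names the degree-Rips bifiltration as a second target, but proves no result for it.

Degree-Rips [16] and subdivision-Rips [22] filter by density as well as scale. Blumberg and Lesnick [1] prove that both are stable in the Gromov–Prohorov distance, with an unavoidable factor $3$ in scale for degree-Rips. Related consistency and inference results appear in [21] and [13]. The closest work to ours is by Kolbe and Mayr [14], who approximate subdivision-Rips from a sample whose size depends on the doubling dimension and the diameter. Their argument needs the sample to be Prohorov-close to the data, which fails in high dimension.

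For general $N$-point spaces, Lesnick and McCabe [15] approximate subdivision-Rips within a factor $\sqrt2$ by a complex whose $k$-skeleton has size $O(N^{k+2})$. They also show that smaller factors can require exponential size. Their construction uses the entire distance matrix.

**Our contributions.** We show that a subsample of constant size approximates both bifiltrations in every metric space. For degree-Rips we lose only the factor $3$ of [1], which becomes $\sqrt3$ after rescaling. For subdivision-Rips we reach the factor $\sqrt2$ of [15]. We then determine, up to one logarithm, how the number of distances that must be read grows with $N$, for every factor and every homological degree. In positive degrees, no subquadratic algorithm achieves a better factor than uniform subsampling.

The main obstacle is that a ball of radius $r$ and mass $1/2$ may contain no sample point. A packing argument only finds a sample point within $3r$ of its centre, and rounding to such points may stretch an edge from $r$ to $7r$. We therefore do not round vertices. We show that every heavy set of diameter $R$ is almost contained in the $R$-ball around some sample point. The sample points with this property span a highly connected complex, and this is enough to transport homology classes.

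**Outline.** Section 2 fixes notation. Section 3 states the algorithms and their guarantees, and Section 4 states their optimality. The proofs are in the appendices.

## 2 BACKGROUND MATERIAL

Let $(X,d)$ be a separable metric space with a Borel probability measure $\mu$. A finite dataset carries the uniform measure. We fix a degree $k\ge0$ and any coefficient field. The complex $\mathrm{Rips}_r(A)$ consists of the finite subsets of $A$ of diameter at most $r$.

As in [20], we allow a Borel filter function $f:X\to\mathbb R$, with sublevel sets $X_\tau=\{f\le\tau\}$. For a finite set $Z\subset X$, put
$$B_r(Z)=\{y\in X_\tau:\ d(y,z)\le r\text{ for all }z\in Z\},\qquad B_r(x)=B_r(\{x\}).$$
The parameter $\tau$ is suppressed from the notation.

**Definition 2.1.** *For $r,m>0$, define three complexes.*

- *The degree-Rips complex is $\mathrm{DR}_{r,m}(X)=\mathrm{Rips}_r\{x\in X_\tau:\mu(B_r(x))\ge m\}$.*
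- *The subdivision-Rips complex $\mathrm{SR}_{r,m}(X)$ is the order complex of the Borel sets $T\subset X_\tau$ with $\operatorname{diam}T\le r$ and $\mu(T)\ge m$, ordered by inclusion.*
- *The complex $\mathrm W_{r,m}(X)$ consists of the finite nonempty sets $\sigma\subset X_\tau$ with $\mu(B_r(\sigma))\ge m$.*

These grow as $r$ and $\tau$ increase and as $m$ decreases. For a finite dataset and constant $f$, the first two are the usual normalized bifiltrations. The third is the measure Dowker bifiltration of Hellmer and Spaliński [9]. For $m\le1/|X|$, the first is the multi-level set filtration.

We measure errors in density on a square-root scale. For $m>\epsilon^2$, write
$$m\ominus\epsilon=(\sqrt m-\epsilon)^2.$$
For $m\le 1$ this is at least $m-2\epsilon$. When $m\gg\epsilon^2$, the relative error is also small.

**Definition 2.2.** *Persistence modules $M,M'$ are $(c_1,c_2,\epsilon)$-interleaved if there are maps*
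$$M_{r,m}\to M'_{c_1r,\,m\ominus\epsilon},\qquad M'_{r,m}\to M_{c_2r,\,m\ominus\epsilon}\qquad(m>\epsilon^2),$$
*natural in $(r,m,\tau)$, whose two composites are the structure maps whenever $m>4\epsilon^2$. If $c_1=c_2=\lambda$, we call $M'$ a $(\lambda,\epsilon)$-approximation of $M$.*

There is no shift in $\tau$. Replacing $M'_{r,m}$ by $M'_{r\sqrt{c_1/c_2},\,m}$ turns any such interleaving into an approximation with $\lambda=\sqrt{c_1c_2}$.

## 3 SUBSAMPLING ALGORITHMS FOR ARBITRARY METRIC SPACES

Let $S$ be a sample of $n$ independent points from $\mu$, equipped with its empirical measure $\mu_n$.

> **Algorithm 1** Subsampling for degree-Rips
>
> **Input:** $X$, $f$, $k$, $n$
>
> Draw $S$ and build the $(k+1)$-skeleton of $\mathrm{DR}(S)$.
>
> **Output:** $E_{r,m}=H_k(\mathrm{DR}_{\sqrt3\,r,\,m}(S))$

> **Algorithm 2** Subsampling for subdivision-Rips
>
> **Input:** $X$, $f$, $k$, $n$
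>
> Draw $S$ and build the $(k+1)$-skeleton of $\mathrm W(S)$.
>
> **Output:** $E_{r,m}=H_k(\mathrm W_{r/\sqrt2,\,m}(S))$

Each algorithm reads fewer than $n^2$ distances and builds $O(n^{k+2})$ simplices.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/2$ and*
$$\epsilon=\frac{C(k+1)\log(n/\alpha)}{\sqrt n}.$$
*For every $(X,d,\mu,f)$, the following hold with probability at least $1-\alpha$.*

1. *$H_k\mathrm{DR}(X)$ and $H_k\mathrm{DR}(S)$ are $(3,1,\epsilon)$-interleaved. Thus Algorithm 1 returns a $(\sqrt3,\epsilon)$-approximation.*
2. *$H_k\mathrm{SR}(X)$ and $H_k\mathrm W(S)$ are $(1,2,\epsilon)$-interleaved. Thus Algorithm 2 returns a $(\sqrt2,\epsilon)$-approximation.*
3. *For $m>4\epsilon^2$, the map $H_k\mathrm{SR}_{r,m}(X)\to H_k\mathrm{DR}_{r,m\ominus2\epsilon}(X)$, obtained by choosing a point in each set $T$, factors naturally through $H_k\mathrm{DR}_{r,m\ominus\epsilon}(S)$.*

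Part 3 has no error in scale. It says that every class coming from subdivision-Rips appears in the subsample at the same radius.

The theorem also gives confidence sets for the fibered barcode. Unlike those of [20, Proposition B.5], they involve no parameter of the unknown measure. Fix $\tau$ and consider the lines $L$ given by $\log r=t$ and $\sqrt m=u-\beta t$. Extend the restricted modules by zero where $u-\beta t\le0$.

**Corollary 3.2.** *Let $X$ be finite. Let $E$ be the output of either algorithm, $M$ the module it approximates, and $\lambda\in\{\sqrt3,\sqrt2\}$ its factor. With probability at least $1-\alpha$, on every line $L$ with $\beta\ge\epsilon/\log\lambda$, the barcodes of $E$ and $M$ are within bottleneck distance $\log\lambda$.*

The same method gives a deterministic stability theorem.

**Theorem 3.3.** *Let $d,d'$ be metrics on a finite probability space $(X,\mu)$, and let $\eta>0$. Suppose that for all $r$ and all $T\subset X$,*
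$$\big|\mu^{\otimes2}(T^2\cap\{d>r\})-\mu^{\otimes2}(T^2\cap\{d'>r\})\big|\le\eta.$$
*Then their degree-Rips modules in degree $k$ are $(3,3,\sqrt{2k+3}\,\eta^{1/4})$-interleaved.*

The theorem of [1] allows a small fraction of the points to be corrupted. Theorem 3.3 allows a small fraction of the distances to be corrupted, even if every point is affected, and has the same factor $3$.

## 4 OPTIMALITY

Take $f$ constant. Consider randomized algorithms that query distances adaptively and have unlimited computing time. Let $Q(N)$ be the least number of queries that suffices, on every dataset with at most $N$ points, to return a $(\lambda,\epsilon)$-approximation with probability at least $2/3$.

**Theorem 4.1.** *For each $k$ there is $\epsilon_k>0$ such that, for fixed $\lambda\ge1$ and $0<\epsilon<\epsilon_k$, the growth of $Q(N)$ is given by Table 1.*

Table 1: Number of distances needed to approximate each module.

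| MODULE | $1\le\lambda<\sqrt2$ | $\sqrt2\le\lambda<\sqrt3$ | $\lambda\ge\sqrt3$ |
|---|---|---|---|
| $H_k\mathrm{DR}$, $k\ge1$ | $\Theta(N^2)$ | $\Theta(N^2)$ | $O(1)$ |
| $H_0\mathrm{DR}$ | $\Theta(N^2)$ | $\Omega(N)$ and $O(N\log N)$ | $O(1)$ |
| $H_k\mathrm{SR}$, $k\ge0$ | $\Theta(N^2)$ | $O(1)$ | $O(1)$ |

An $N$-point space has doubling dimension at most $\lceil\log_2N\rceil$. Below the thresholds, any query bound that is independent of $N$ must therefore be at least exponential in the doubling dimension.

The sample size in Theorem 3.1 is also optimal in $\epsilon$, up to logarithms.

**Proposition 4.2.** *Let $\lambda\ge1$ and $\epsilon\le1/20$. Suppose an estimator uses $n$ independent samples and, on every two-point space, returns a $(\lambda,\epsilon)$-approximation of $H_0\mathrm{DR}$ with probability at least $2/3$. Then $n=\Omega(\epsilon^{-2})$. The same holds for $H_0\mathrm{SR}$.*

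## 5 DISCUSSION AND CONCLUSION

We have found the exact factors at which the degree-Rips and subdivision-Rips modules can be inferred from a bounded subsample. In positive degrees, any improvement on these factors requires a constant fraction of the distance matrix.

Our sample size grows with $k$. We do not know whether one bounded sample can achieve the factor $\sqrt3$ in all degrees at once. The quadratic lower bounds use general metrics, and we have not determined the corresponding table for Euclidean data.

## A ACYCLIC CARRIERS

The results of this appendix are known. A complex is *$k$-acyclic* if it is nonempty and its reduced homology vanishes in degrees at most $k$. Thus $(-1)$-acyclic means nonempty.

We identify a poset with its order complex, and a simplicial complex with its face poset. On homology, the latter identification is induced by any map that sends each face to one of its vertices. We call such a map a *vertex choice*. Two pointwise comparable poset maps, both order-preserving or both order-reversing, are homotopic.

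A *carrier* from a poset $P$ to a complex $K$ assigns to each $p\in P$ a $k$-acyclic subcomplex $\mathcal C(p)\subset K$, either preserving or reversing order. Consider augmentation-preserving chain maps defined in degrees at most $k+1$. Such a map is *carried* by $\mathcal C$ if it sends each simplex $p_0<\dots<p_i$ into the largest of the complexes $\mathcal C(p_0),\dots,\mathcal C(p_i)$.

**Lemma A.1.** *Every carrier carries a chain map. Any two chain maps carried by it induce the same map $H_k(P)\to H_k(K)$.*

This is the acyclic carrier theorem [19, §13], with the induction over skeleta stopped at dimension $k+1$.

The next criterion is due to Meshulam [18]; see also [12]. We include a proof because our graphs may be infinite.

**Lemma A.2.** *Suppose every set of at most $2k+2$ vertices of a graph, including the empty set, lies in the closed neighbourhood of some vertex. Then the clique complex of the graph is $k$-acyclic.*

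*Proof.* We use induction on $k$, the case $k=-1$ being immediate. Cover the complex by the closed stars of its vertices, which are cones.

For $2\le t\le k+2$, an intersection of $t$ stars is the clique complex of a common closed neighbourhood. That graph satisfies the hypothesis for sets of size $2k+2-t$, which is at least $2(k-t+1)+2$. The intersection is therefore $(k-t+1)$-acyclic.

In the Mayer–Vietoris spectral sequence, it follows that $E^1_{p,q}=0$ whenever $q\ge1$ and $p+q\le k$. The row $q=0$ maps to the chain complex of the full simplex on the vertex set. This map is bijective for $p\le k$ and surjective for $p=k+1$. Hence the row has the homology of a point in degrees at most $k$. □

## B SAMPLING SETS OF BOUNDED DIAMETER

A sample need not meet every heavy set of small diameter. Part (b) below is a substitute for that property. Its proof combines dependent random choice [7] with a change of measure of the kind used in [17]. Common neighbourhoods of random tuples also underlie the clique tester of [8].

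**Proposition B.1.** *Let $j\ge1$, $n\ge2j$ and $0<\alpha\le1/2$. Put*
$$\Lambda=\log(n/\alpha),\qquad\delta=C_0\Lambda(\Lambda+j)/n,$$
*where $C_0$ is a large absolute constant. With probability at least $1-\alpha$, the following hold for all $r$, all $\tau$ and all $Z\subset S$ with $|Z|\le j$.*

*(a) $\big|\sqrt{\mu_n(B_r(Z))}-\sqrt{\mu(B_r(Z))}\big|\le\sqrt\delta$.*

*(b) Let $T\subset X_\tau$ be any Borel set with $\operatorname{diam}T\le r$, $\mu(T)\ge\delta$ and $\mu(T\cap B_r(Z))\ge\mu(T)/2$. Then some $s\in S\cap B_r(Z)$ satisfies $\mu(T\setminus B_r(s))\le\delta$.*

*Proof.* Write $x_1,\dots,x_n$ for the sample, and $x_I=\{x_i:i\in I\}$. There are at most $(n+1)^j$ index sets with $|I|\le j$.

*Brackets.* Given a real Borel function, take its strict and non-strict sublevel sets at the quantiles $1/n,\dots,(n-1)/n$, together with $\emptyset$ and $X$. Every sublevel set lies between two of these $2n$ sets whose masses differ by at most $1/n$.

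For a fixed finite set $Y$, apply this to $f$ and to $\max_{y\in Y}d(\cdot,y)$, and intersect. We obtain at most $4n^2$ sets, called brackets. For all $r$ and $\tau$, the set $B_r(Y)$ lies between two brackets whose masses differ by at most $2/n$.

*Part (a).* Let $\hat p$ be the frequency of an event of probability $p$ in $n'$ independent trials. Relative entropy dominates squared Hellinger distance, so the Chernoff bound gives
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>x\big)\le2e^{-n'x^2}.$$
Condition on $(x_i)_{i\in I}$. Apply this bound to the brackets of $x_I$ and the remaining $n'\ge n/2$ points, with $x^2$ a large constant multiple of $j\Lambda/n$. A union bound over $I$ and the brackets gives failure probability at most $\alpha/2$.

Restoring the omitted points changes each frequency by at most $j/n$. The total error is at most $x+\sqrt{2/n}+\sqrt{j/n}\le\sqrt\delta$.

*Part (b).* For each integer $t\ge1$, let $\theta_t=20(t+j)\Lambda/n$. Call $y\in X^t$ *bad for $I$* if, for some $r$ and $\tau$, the set $B_r(x_I\cup\{y_1,\dots,y_t\})$ has mass at least $\theta_t$ and contains no sample point. Rational $r$ and $\tau$ suffice in this definition, so the condition is measurable.

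Fix $I$ and $y$. Conditioning on $(x_i)_{i\in I}$ and using the brackets gives
$$\mathbb P(y\text{ is bad for }I)\le4n^2e^{-(n/2)(\theta_t-2/n)}\le\frac{\alpha}{4(n+1)^j(2n)^t}.$$
Now apply Fubini's theorem and Markov's inequality, and sum over $I$ and $t$. With probability at least $1-\alpha/2$,
$$\mu^{\otimes t}\{y:\ y\text{ is bad for }I\}\le\tfrac12n^{-t}\qquad\text{for all }I\text{ and }t.\tag{1}$$

The rest is deterministic. Let $Z=x_I$ and $T$ be as in (b). Put
$$p=\mu(T),\qquad\nu=\mu|_T/p,\qquad t=\lceil(p/\delta)\log(2n)\rceil.$$
Since $p\ge\delta\ge1/n$, inequality (1) shows that the bad tuples have $\nu^{\otimes t}$-measure at most $1/2$. Also $t\le2p\Lambda/\delta$, so for $C_0\ge160$ we have $\theta_t\le p/4+\delta/8\le p/2$.

If $y\in T^t$, then $B_r(Z\cup\{y_1,\dots,y_t\})$ contains $T\cap B_r(Z)$, and so has mass at least $\theta_t$. If $y$ is also not bad, some $s\in S\cap B_r(Z)$ is within distance $r$ of every $y_i$. Therefore
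$$\sum_{s\in S\cap B_r(Z)}\nu(B_r(s))^t\ge\frac12.$$
For one of these points $s$,
$$\nu(B_r(s))\ge(2n)^{-1/t}\ge1-\frac{\log(2n)}t\ge1-\frac\delta p.\qquad\square$$

## C PROOFS

### C.1 PROOF OF THE SUBSAMPLING GUARANTEES

Put $j=2k+2$. If $\epsilon\ge1$, Theorem 3.1 is trivial, since all complexes are empty for $m>1$. Otherwise, for $C$ large, we have $n\ge2j$ and $\epsilon\ge2\sqrt{j\delta}$.

We work on the event of Proposition B.1 and assume $m>\epsilon^2$. Then $m>4j\delta$ and $m-j\delta\ge m\ominus\epsilon$. For $Z\subset S$ with $|Z|\le j$, part (a) gives
$$\begin{aligned}\mu(B_r(Z))\ge m-j\delta&\ \Longrightarrow\ \mu_n(B_r(Z))\ge m\ominus\epsilon,\\ \mu_n(B_r(Z))\ge m&\ \Longrightarrow\ \mu(B_r(Z))\ge m\ominus\epsilon.\end{aligned}\tag{2}$$

For a Borel set $T\subset X_\tau$, define
$$A_R(T)=\{y\in X_\tau:\mu(T\setminus B_R(y))\le\delta\},$$
$$K_R(T)=\mathrm{Rips}_R(A_R(T)),\qquad K^S_R(T)=\mathrm{Rips}_R(A_R(T)\cap S).$$
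These grow with $R$ and $\tau$, and shrink as $T$ grows.

**Lemma C.1.** *If $\operatorname{diam}T\le R$ and $\mu(T)\ge m$, then $K_R(T)$ and $K_R^S(T)$ are $k$-acyclic. They are subcomplexes of $\mathrm{DR}_{R,m\ominus\epsilon}(X)$ and $\mathrm{DR}_{R,m\ominus\epsilon}(S)$, respectively.*

*Proof.* Let $Z\subset A_R(T)$ with $|Z|\le j$. Then
$$\mu(T\cap B_R(Z))\ge\mu(T)-j\delta\ge\mu(T)/2.$$
Any point of $T\cap B_R(Z)$ lies in $A_R(T)$ and is within distance $R$ of all of $Z$. If $Z\subset S$, Proposition B.1(b) gives a sample point with the same two properties. Lemma A.2 therefore applies to both complexes.

Every $y\in A_R(T)$ has $\mu(B_R(y))\ge m-\delta$. With (2), this gives the inclusions. □

*Proof of Theorem 3.1, part 1.* By (2), $\mathrm{DR}_{r,m}(S)\subset\mathrm{DR}_{r,m\ominus\epsilon}(X)$. Let $\iota$ be the induced map on homology.

For a simplex $\sigma$ of $\mathrm{DR}_{r,m}(X)$, let $T_\sigma=\bigcup_{x\in\sigma}B_r(x)$. This set has diameter at most $3r$ and mass at least $m$. By Lemma C.1, $\sigma\mapsto K^S_{3r}(T_\sigma)$ is an order-reversing carrier. It defines a map
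$$\Phi:H_k\mathrm{DR}_{r,m}(X)\to H_k\mathrm{DR}_{3r,m\ominus\epsilon}(S).$$

To check naturality, take later parameters $(r',m',\tau')$, with corresponding sets $T'_\sigma\supset T_\sigma$. The two routes around the naturality square are carried by $K^S_{3r}(T_\sigma)$ and $K^S_{3r'}(T'_\sigma)$. Both complexes lie in $K^S_{3r'}(T_\sigma)$, formed at level $\tau'$. This is also a carrier by Lemma C.1, so the square commutes.

Let $v$ be a vertex choice. If $\sigma\subset\sigma'$, then $v(\sigma')$ is within distance $2r$ of every point of $T_\sigma$, and so lies in $A_{3r}(T_\sigma)$. Thus $v$ is carried by $\sigma\mapsto K_{3r}(T_\sigma)$. So is the chain map defining $\iota\Phi$. Hence $\iota\Phi$ is the structure map.

On simplices whose vertices lie in $S$, the map $v$ is carried by $\sigma\mapsto K^S_{3r}(T_\sigma)$. Hence $\Phi\iota$ is the structure map as well. □

*Proof of part 2.* For $T\in\mathrm{SR}_{r,m}(X)$, let $F_r(T)$ be the $(k+1)$-skeleton of the full simplex on $A_r(T)\cap S$. This vertex set is nonempty by Lemma C.1, so $F_r(T)$ is $k$-acyclic. Each of its simplices $\sigma$ has at most $k+2\le j$ vertices, and therefore
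$$\mu(T\setminus B_r(\sigma))\le j\delta.\tag{3}$$
By (2), $F_r(T)\subset\mathrm W_{r,m\ominus\epsilon}(S)$. The carrier $F_r$ defines a map
$$\Phi:H_k\mathrm{SR}_{r,m}(X)\to H_k\mathrm W_{r,m\ominus\epsilon}(S).$$
It is natural because $F_r(T)$ grows with $r$ and $\tau$.

Conversely, let $\sigma$ be a simplex of $\mathrm W_{r,m}(S)$ of dimension at most $k+1$. The set $B_r(\sigma)$ has diameter at most $2r$, and mass at least $m\ominus\epsilon$ by (2). The order-reversing map $\sigma\mapsto B_r(\sigma)$ induces
$$\Psi:H_k\mathrm W_{r,m}(S)\to H_k\mathrm{SR}_{2r,m\ominus\epsilon}(X).$$
Increasing $r$ and $\tau$ gives a pointwise comparable map, so $\Psi$ is natural.

The composite $\Phi\Psi$ is carried by the order-preserving carrier $\sigma\mapsto F_{2r}(B_r(\sigma))$. This complex contains $\sigma$, so the carrier also carries a vertex choice. Thus $\Phi\Psi$ is the structure map.

For the other composite, consider the poset
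$$G(T)=\{U\subset X_\tau\text{ Borel}:\ \operatorname{diam}U\le2r,\ \mu(T\setminus U)\le j\delta\}.$$
It lies in $\mathrm{SR}_{2r,m\ominus2\epsilon}(X)$ and shrinks as $T$ grows. The comparisons $U\supset U\cap T\subset T$ contract it to a point. By (3), $G$ carries the chain map defining $\Psi\Phi$. It also carries the inclusion, since $G(T)$ contains every superset of $T$ in $\mathrm{SR}_{r,m}(X)$. Thus $\Psi\Phi$ is the structure map. □

*Proof of part 3.* The carrier $T\mapsto K_r^S(T)$ defines a map $H_k\mathrm{SR}_{r,m}(X)\to H_k\mathrm{DR}_{r,m\ominus\epsilon}(S)$, which is natural by monotonicity. Its composite with $\iota$ is carried by $T\mapsto K_r(T)$. So is any map choosing a point in each set, because $T'\subset A_r(T)$ whenever $T\subset T'$ in $\mathrm{SR}_{r,m}(X)$. □

*Proof of Corollary 3.2.* Increasing $t$ by $\log\lambda$ multiplies $r$ by $\lambda$ and decreases $\sqrt m$ by at least $\epsilon$. The restrictions to $L$ are therefore $\log\lambda$-interleaved. By algebraic stability [3], their bottleneck distance is at most $\log\lambda$. □

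### C.2 STABILITY UNDER CORRUPTED DISTANCES

*Proof of Theorem 3.3.* Use the notation of C.1, now with $\delta=\sqrt\eta$ and $\epsilon^2=(j+1)\delta$. Primes refer to $d'$.

Suppose $T$ has $d$-diameter at most $R$ and mass at least $m>\epsilon^2$. The hypothesis and Markov's inequality give $\mu(T\setminus A'_R(T))\le\delta$. For $Z\subset A'_R(T)$ with $|Z|\le j$, it follows that
$$\mu\big(T\cap A'_R(T)\cap B'_R(Z)\big)\ge m-(j+1)\delta>0.$$
So $K'_R(T)$ is $k$-acyclic by Lemma A.2. As in C.1, the carrier $\sigma\mapsto K'_{3r}(T_\sigma)$ defines a natural map $H_k\mathrm{DR}_{r,m}\to H_k\mathrm{DR}'_{3r,m\ominus\epsilon}$. The reverse map is defined symmetrically.

Now let $m>4\epsilon^2$. If $\rho$ is a simplex of $K'_{3r}(T_\sigma)$, then $\bigcup_{y\in\rho}B'_{3r}(y)$ contains all but $\delta$ of the mass of $T_\sigma$. The composite is therefore carried by
$$\sigma\mapsto\mathrm{Rips}_{9r}\{z\in X_\tau:\mu(T_\sigma\setminus B_{9r}(z))\le2\delta\}\subset\mathrm{DR}_{9r,m\ominus2\epsilon}.$$
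Since $m>2j\delta$, any $j$ vertices of this complex lie in the closed neighbourhood of a point of $T_\sigma$, which is itself a vertex. So the complex is $k$-acyclic. This carrier also carries a vertex choice, and the composite is the structure map. The other composite is symmetric. □

### C.3 QUERY COMPLEXITY OF DEGREE-RIPS

The $O(1)$ entries of Table 1 follow from Theorem 3.1, and $N^2$ queries always suffice.

*The remaining upper bound.* Let $k=0$. We use a graph similar to that of [11]. Draw $n=O(\epsilon^{-2}\log N)$ points and query their distances to all points. There are at most $N^2$ distinct balls. By the Chernoff bound in Appendix B, with probability at least $2/3$ they all satisfy $|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}|\le\epsilon$.

Let $\Gamma_{r,m}$ have as vertices the points $x\in X$ with $\mu_n(B_r(x))\ge m$. Join two vertices if they are within distance $r$ and at least one lies in $S$. Then $\Gamma_{r,m}\subset\mathrm{DR}_{r,m\ominus\epsilon}(X)$.

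Conversely, a vertex $x$ of $\mathrm{DR}_{r,m}(X)$ has $\mu_n(B_r(x))\ge m\ominus\epsilon>0$. Choose $s\in S\cap B_r(x)$. Since $B_{2r}(s)\supset B_r(x)$, the point $s$ is a vertex of $\Gamma_{2r,m\ominus\epsilon}$. In that graph it connects $x$ to all the neighbours of $x$ in $\mathrm{DR}_{r,m}(X)$. The identity on points thus induces a $(2,1,\epsilon)$-interleaving on $H_0$. □

*A criterion for lower bounds.* Put $c=\lambda^2$. Suppose one module is a $(\lambda,\epsilon)$-approximation of both $M$ and $M'$. Composing the interleaving maps shows that, for $r'\ge cr$ and $m>16\epsilon^2$,
$$M_{r,m}\to M_{cr',m\ominus4\epsilon}\quad\text{factors through}\quad M'_{cr,m\ominus2\epsilon}\to M'_{r',m\ominus2\epsilon}.\tag{4}$$
Call two spaces *incompatible* if their modules have no common approximation.

Suppose two random inputs can be coupled so that, with probability greater than $2/3$, they are incompatible and the algorithm runs identically on both. Then the algorithm fails on some input with probability greater than $1/3$.

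In the constructions below, distinct points at distance $0$ are placed at distance $1/10$ instead. This affects none of the scales used.

*The quadratic lower bounds.* We hide a few short distances, a standard device in metric lower bounds [10]. Here they fill in a sphere.

Give the cube $J=[0,20]^{k+1}$ the $\ell^\infty$ metric. Define a finite metric space $Y$ with three kinds of points:

- *boundary anchors*, the points of $\partial J\cap\frac13\mathbb Z^{k+1}$;
- *sites*, the integer points in the interior of $J$;
- one *pendant anchor* for each site, attached to that site by an edge of length $1$.

Replace each point of $Y$ by $h=\lfloor N/|Y|\rfloor$ copies. Join two copies whenever at least one is a copy of an anchor, using their distance in $Y$ as the edge length. Let $X_0$ be the resulting shortest-path space.

To form $X_1$, select one copy of each site, independently and uniformly. Add edges between the selected copies, again with their lengths in $Y$.

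In both spaces every edge is a shortest path. A path from an unselected copy of a site must first visit an anchor. Hence the two metrics differ only on pairs of selected copies. An algorithm making $q$ queries on $X_0$ meets such a pair with probability at most $q/h^2$. It remains to prove incompatibility.

Take $m=1/|Y|$ and $\epsilon<\sqrt m/4$. At densities at most $m$, all copies of anchors are vertices at scale $1/3$, and all points are vertices at scale $1$. We apply (4) with $M=H_k\mathrm{DR}(X_0)$, $M'=H_k\mathrm{DR}(X_1)$, $r=1/3$ and $r'=1$.

*Case $k\ge1$ and $c<3$.* In $X_1$, at scale $c/3<1$, all positive-degree homology is supported on copies of boundary anchors. At scale $1$, these and the selected copies span the nerve of the unit cubes centred at their positions. The union of those cubes is $[-\frac12,\frac{41}2]^{k+1}$, so the nerve is contractible. The map of $M'$ in (4) is therefore zero.

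Define $\pi:X_0\to J$ by sending each copy to its position, with a pendant anchor placed at its site. This map is $1$-Lipschitz. Extend it affinely to $\mathrm{Rips}_c(X_0)$. Since $k+1\ge2$, we can choose a point $o$ within distance $1$ of the centre of $J$ that lies on no segment between integer points.

We claim that the image of $\pi$ avoids $o$. If the image of a simplex contains $o$, all its vertices have positions at least $6$ from $\partial J$. Among such points, copies of different pendant anchors are at distance at least $3$, and so are copies of different sites. The simplex therefore involves at most two positions, both integral. This contradicts the choice of $o$.

The complex $\mathrm{DR}_{1/3,m}(X_0)$ contains a triangulation of $\partial J$, which $\pi$ maps identically onto $\partial J$. Its fundamental class is nonzero in $H_k(\mathbb R^{k+1}\setminus\{o\})$. So the map of $M$ in (4) is nonzero, and the spaces are incompatible.

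*Case $k=0$ and $c<2$.* The complex of $X_1$ is connected at scale $1$. In $X_0$, a distance less than $2$ occurs only between copies of one anchor, between a site and its own pendant anchor, or between an endpoint and its adjacent site. The two endpoints thus lie in different components at scale $c$. The map of $M$ has rank at least $2$, contradicting (4). □

*The linear lower bound.* Let $k=0$ and $c<3$. Let $X_0\subset\mathbb R$ have $h=\lfloor N/2\rfloor$ points at each of $0$ and $3$. Form $X_1$ by moving a random point of the first group to $1$ and a random point of the second group to $2$.

For densities at most $m=1/4$, the complex of $X_1$ is connected at scale $1$. The two components of $X_0$ persist from scale $1/3$ to scale $c$. By (4), the spaces are incompatible. An algorithm making $q$ queries meets a moved point with probability at most $2q/h$. □

### C.4 QUERY COMPLEXITY OF SUBDIVISION-RIPS

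Let $c=\lambda^2<2$. We use locally independent linear equations, as in [2], and their consistency graph, as in [6].

*Step 1: equations.* There are constants $\gamma,\Delta>0$ with the following property. For all large $v$, there are $100v$ linear forms in $v$ variables over $\mathbb F_2$ such that:

- each is a sum of three distinct variables;
- each shares a variable with at most $\Delta$ forms, itself included;
- any set of at most $\gamma v$ of them is linearly independent.

To see this, choose $200v$ such sums independently at random. If $t$ of them add to zero, they involve at most $3t/2$ variables. For small $\gamma$, the probability of this for some $1\le t\le\gamma v$ is at most
$$\sum_{t}\binom{200v}{t}\binom{v}{\lfloor3t/2\rfloor}\Big(\frac{3t}{2v}\Big)^{3t}\le\sum_{t}\big(C'\sqrt{t/v}\big)^t=o(1).$$
Each form shares a variable with at most $1800$ others in expectation. By Markov's inequality, with probability at least $1/2$, at least half of the forms share a variable with at most $7200$ others. Keep $100v$ of these.

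*Step 2: metric spaces.* A *label* is a pair $(i,w)$, where $i$ indexes a form and $w\in\mathbb F_2^2$. Given $b\in\mathbb F_2^{100v}$, this label specifies an assignment to the variables of form $i$. The first two take the values $w$, and the third makes the form equal to $b_i$.

Let $Y$ have $N'$ points, with independent uniform labels. Two points are at distance $2$ if their assignments conflict, and at distance $1$ otherwise. Take $v=\lfloor\kappa N'\rfloor$, with $\kappa$ a small constant. With probability at least $0.99$, the empirical distribution of the labels is then within $0.01$ of uniform in total variation.

Let $\omega(Y)$ be the largest mass of a set of diameter at most $1$. Pairwise consistent assignments have a common extension. So $\omega(Y)$ is within $0.01$ of one quarter of the largest fraction of equations that can be satisfied simultaneously.

Define $Y^+$ by letting $b$ be the values of the forms at a uniformly random assignment. Define $Y^-$ by letting $b$ be uniform. In the latter case, Hoeffding's inequality bounds the probability that some assignment satisfies $60\%$ of the equations by $2^ve^{-2v}$. Thus each of the inequalities
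$$\omega(Y^+)\ge0.24,\qquad\omega(Y^-)\le0.16\tag{5}$$
holds with probability at least $0.98$ for large $N'$.

*Step 3: the spaces are hard to distinguish.* Call two labels *related* if their forms share a variable. Give the algorithm the following stronger oracle. If the two queried labels are unrelated, it says so, and the distance is $1$. Otherwise it *reveals* both points, giving their labels and the corresponding bits of $b$. It also reveals a point once that point has appeared in at least $50v/\Delta$ queries.

Fix an unrevealed point, and condition on the history, on $b$ and on all other labels. Its label is uniform among those unrelated to the labels of its earlier query partners. Each partner excludes at most $4\Delta$ of the $400v$ labels, so at least $200v$ remain. The next query involving this point therefore finds related labels with probability at most $\Delta/(50v)$.

It follows that $q$ queries reveal $O(q/v)$ points in expectation. If $q$ is at most a sufficiently small constant times $v^2$, fewer than $\gamma v$ points are revealed with probability at least $0.99$. Up to that limit, Step 1 shows that the distinct revealed bits of $b$ are independent and uniform for both $Y^+$ and $Y^-$. The two runs can thus be coupled to agree with probability at least $0.99$.

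*Step 4: passing to degree $k$.* Choose a positive integer $u$ with $(1+1/u)^k<5/4$. Let $Z=(\mathbb Z/100u\mathbb Z)^k$, with the metric $\lceil\|z-z'\|_\infty/u\rceil$, where coordinate differences are cyclic. For $k=0$ this is a point.

Give $X^\pm=Y^\pm\times Z$ the maximum metric, and take $N'=\lfloor N/|Z|\rfloor$. A query to $X^\pm$ needs at most one query to $Y^\pm$. It remains to show that (5) makes $X^+$ and $X^-$ incompatible.

Put $m=0.24u^k/|Z|$. Take $\epsilon$ small enough that $m>16\epsilon^2$ and $m\ominus2\epsilon>0.2u^k/|Z|$. A subset of $X^-$ of diameter less than $2$ has mass at most $0.16(u+1)^k/|Z|$. Hence $\mathrm{SR}_{c,m\ominus2\epsilon}(X^-)$ is empty. By (4), with $r=1$ and $r'=c$, it suffices to show that
$$H_k\mathrm{SR}_{1,m}(X^+)\to H_k\mathrm{SR}_{c^2,m\ominus4\epsilon}(X^+)\tag{6}$$
is nonzero.

Choose $T\subset Y^+$ of diameter at most $1$ and mass at least $0.24$. Triangulate the torus $\mathbb T=(\mathbb R/100u\mathbb Z)^k$ with vertex set $Z$ and each simplex inside a unit lattice cube. The assignment
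$$\sigma\mapsto T\times\bigcap_{z\in\sigma}\big(z+\{0,\dots,u\}^k\big)$$
reverses order, and each intersection has at least $u^k$ points. It therefore defines a map $\mathbb T\to\mathrm{SR}_{1,m}(X^+)$.

In the other direction, send each set in $\mathrm{SR}_{c^2,m\ominus4\epsilon}(X^+)$ to the $Z$-coordinate of one of its points. Along any chain, these coordinates have cyclic $\ell^\infty$-diameter at most $3u$. So the assignment extends affinely to a map into $\mathbb T$.

The composite $\mathbb T\to\mathbb T$ moves each point by at most $u+1$, and so is homotopic to the identity. Since $H_k(\mathbb T)\ne0$, the map (6) is nonzero. This completes the proof of Theorem 4.1. □

### C.5 THE SAMPLE SIZE

*Proof of Proposition 4.2.* Take two points at distance $1$. Give them masses $(\frac12+5\epsilon,\frac12-5\epsilon)$ in one space and $(\frac12,\frac12)$ in the other. Let $m=\frac12+5\epsilon$, and choose $r$ with $\lambda^2r<1$.

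For either bifiltration, the first space has a degree-zero class at $(r,m)$ that never dies. The complex of the second space is empty at $(\lambda^2r,m\ominus2\epsilon)$, because $m\ominus2\epsilon\ge m-4\epsilon>\frac12$. By (4), the spaces are incompatible.

The two laws of the sample must therefore have total variation distance at least $1/3$. Their relative entropy is $O(n\epsilon^2)$, so Pinsker's inequality gives $n=\Omega(\epsilon^{-2})$. □
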